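# Equational Probabilistic Argumentation. The Hardness of Beating One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic semantics usually admits many probabilities for one argumentation network. We may then ask how large the probability of a given argument can be.

For the semantic (Method 2) probabilities of Gabbay and Rodrigues, two bounds are known. An argument which the grounded labelling does not reject can be given probability at least $\frac12$, and no argument can be given more than Thimm's linear inequalities allow. We study how far these bounds can be improved on finite networks.

For every fixed $0<\varepsilon<\frac12$, it is NP-hard to distinguish an argument whose largest probability is *exactly* $\frac12$ from one whose largest probability is at least $1-\varepsilon$. For weighted averages of arguments we also prove an unconditional version. On suitable networks of $n$ arguments, every valid system of at most $2^{n^c}$ linear inequalities leaves a gap this wide, where $c>0$ depends on $\varepsilon$.

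The gap cannot be widened to $\varepsilon=0$. If Thimm's inequalities allow an argument the value $1$, then some semantic probability gives it at least $4-2\sqrt3\approx0.536$. This constant is best possible.

## 1 Introduction

Our aim is to find out how much belief the equational probabilistic semantics can place in an argument, and how much of it can be detected efficiently.

We first recall the semantics. Let $\langle S,R\rangle$ be a finite argumentation network [3] and let $Att(x)$ be the set of attackers of $x$. Gabbay and Rodrigues [1] read the arguments as propositional atoms and translate the attacks on $x$ into

$$x\leftrightarrow\bigwedge_{y\in Att(x)}\neg y. \tag{E1}$$

These formulas may have no common model. Method 2 of [1] therefore takes a probability $P$ on all models and asks only that the two sides be equally likely:

$$P(x)=P\Big(\bigwedge_{y\in Att(x)}\neg y\Big)\qquad\text{for all }x\in S. \tag{E3}$$

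Such a $P$ is a *semantic probability*. We keep the equation labels of [1], and we identify a model with the set of arguments true in it. We are interested in

$$\mu(x)=\max\{P(x)\mid P\text{ is a semantic probability}\}.$$

The two main results of [1] about Method 2 bound this number from both sides.

**The bound from below.** By [1, Theorem 3.12], every complete labelling $\lambda$ has a semantic probability $P_\lambda$ with value $1$ on its **in** arguments, $0$ on its **out** arguments and $\frac12$ on its **und** arguments.

**The bound from above.** By [1, Lemma 3.1], the values $p_x=P(x)$ of a semantic probability satisfy the inequalities of Thimm [2]:

$$0\le p_x\le1,\qquad p_x\le1-p_y\ \text{ for }y\in Att(x),\qquad p_x\ge1-\sum_{y\in Att(x)}p_y. \tag{T}$$

Let $\tau(x)$ be the largest value of $p_x$ in a solution of (T). Linear programming computes it in polynomial time.

**Remark 1.1.** Under (T), an attacker of value $1$ forces the value $0$, and attackers which all have value $0$ force the value $1$. By induction, every solution agrees with the grounded labelling on its **in** and **out** arguments. So either $x$ is **out** in the grounded labelling and $\mu(x)=\tau(x)=0$, or

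$$\tfrac12\le\mu(x)\le\tau(x)\le1 .$$

One might hope for a better construction than $P_\lambda$, or for stronger inequalities than (T). We prove the following, where $0<\varepsilon<\frac12$ is fixed.

1. If $\tau(x)=1$, then $\mu(x)\ge4-2\sqrt3$, and no larger constant works (Theorem 2.4 and Example 2.5).
2. It is NP-hard to distinguish $\mu(x)=\frac12$ from $\mu(x)\ge1-\varepsilon$ (Theorem 3.7). This is our main result. By item 1, the same problem with $\varepsilon=0$ takes polynomial time.
3. On some networks, every valid system of at most $2^{|S|^{c}}$ linear inequalities allows a weighted average of arguments to reach $1-\varepsilon$, although no semantic probability takes that average above $\frac12$. Here $c=c(\varepsilon)>0$ (Theorem 4.3).

## 2 The case of certainty

Gabbay and Rodrigues observed that (T) does not imply (E3). We ask whether a large $\tau(x)$ at least forces $\mu(x)>\frac12$. No threshold below $1$ does.

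**Example 2.1.** Take $k\ge2$ pairs $b_i,b_i'$ of mutually attacking arguments. Let all the $b_i$ attack two further arguments $c$ and $d$, and let $c$ attack $d$. The values

$$p_{b_i}=\tfrac1k,\qquad p_{b_i'}=1-\tfrac1k,\qquad p_c=0,\qquad p_d=1-\tfrac1k$$

solve (T), so $\tau(d)\ge1-\frac1k$. Under (E3) we have $P(d)\le P(c)$, because $Att(c)\subseteq Att(d)$. We also have $P(d)\le1-P(c)$. No argument is unattacked, so Remark 1.1 gives $\mu(d)=\frac12$.

To construct semantic probabilities we use the fixed point argument behind the equational approach [4], with independence replaced by a dependence of our choice.

**Lemma 2.2.** *For each $x\in S$ let $I_x\subseteq[0,1]$ be a non-empty closed interval. Suppose that each $q\in\prod_xI_x$ is assigned a probability $P_q$ on models, continuously in $q$, such that for all $x$*

$$P_q(x)=q_x\qquad\text{and}\qquad G_x(q):=P_q\Big(\bigwedge_{y\in Att(x)}\neg y\Big)\in I_x .$$

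*Then some $P_q$ is a semantic probability.*

**Proof.** By Brouwer's theorem, $G$ has a fixed point $q$. The equations $q_x=G_x(q)$ are (E3) for $P_q$. ∎

**Example 2.3.** Lowering the value $\frac12$ is easy. Suppose that every argument is attacked and that $x$ has distinct attackers $a$ and $b$. Let all intervals be $[\frac13,\frac23]$ and draw $\xi$ uniformly from $[0,1]$. Make $b$ true when $\frac23-q_b\le\xi\le\frac23$, and make each $y\neq b$ true when $\xi\le q_y$.

All arguments are false when $\xi>\frac23$, and each has an attacker of probability at least $\frac13$. Thus Lemma 2.2 applies. Since $a\vee b$ holds whenever $\xi\le\frac23$, we obtain a semantic probability with $P(x)=\frac13$.

Raising a value needs two kinds of dependence. The attackers of $x$ should tend to be true together, while its defenders should be true at different times.

**Theorem 2.4.** *Put $\theta=4-2\sqrt3$. For every solution $p$ of (T) there is a semantic probability $P$ such that $P(x)\ge\theta$ whenever $p_x=1$, and $P(x)\le1-\theta$ whenever $p_x=0$. In particular, $\tau(x)=1$ implies $\mu(x)\ge\theta$.*

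**Proof.** Restrict the network to the arguments which the grounded labelling leaves undecided. Each of them has an undecided attacker, and its other attackers are **out**. By Remark 1.1, the restriction of $p$ still solves (T). A semantic probability of the restricted network extends to the whole network if we make the **in** arguments always true and the **out** arguments always false. So we may assume that every argument is attacked.

Let $S_1=\{x\mid p_x=1\}$ and $S_0=\{x\mid p_x=0\}$. From (T) we get two facts.

- Every attacker of a member of $S_1$ lies in $S_0$.
- The attackers of a member of $S_0$ have values adding up to at least $1$. Hence one of them lies in $S_1$, or two of them lie outside $S_0$.

Put $s=1/\sqrt3$, so that $\frac12<\theta<s$. Take

$$I_x=[\theta,s]\ \text{ on }S_1,\qquad I_x=[1-s,1-\theta]\ \text{ on }S_0,\qquad I_x=[1-s,s]\ \text{ elsewhere}.$$

Define $P_q$ as follows. With probability $1-s$, all arguments are false. Otherwise each $y\notin S_0$ is true independently with probability $q_y/s$, and each $y\in S_0$ is true when $\xi\le q_y/s$, for one common uniform $\xi\in[0,1]$. Then $P_q(y)=q_y$, and $P_q$ is continuous in $q$.

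For every $x$, the empty model gives $G_x(q)\ge1-s$, and any attacker $y$ gives $G_x(q)\le1-q_y\le s$. It remains to check the bounds involving $\theta$.

**Case 1.** $x\in S_1$. The events that its attackers are true are nested, so $G_x(q)=1-\max_{y\in Att(x)}q_y\ge\theta$.

**Case 2.** $x\in S_0$ has an attacker $y\in S_1$. Then $G_x(q)\le1-q_y\le1-\theta$.

**Case 3.** $x\in S_0$ has distinct attackers $a,b\notin S_0$. Then

$$
\begin{aligned}
1-G_x(q)\ \ge\ P_q(a\vee b)&=s\Big(1-\big(1-\tfrac{q_a}s\big)\big(1-\tfrac{q_b}s\big)\Big)\\
&\ge2(1-s)-\frac{(1-s)^2}{s}\ =\ 4-3s-\frac1s\ =\ \theta .
\end{aligned}
$$

Lemma 2.2 now gives $P$. ∎

**Example 2.5.** The constant $\theta$ cannot be increased, even for networks without self-attacks. Let $k\ge2$ and take the following attacks.

- The arguments $b_1,\dots,b_k$ attack $c$, $c$ attacks $c'$, and $c'$ attacks every $b_i$.
- For $i<j$, both $b_i$ and $b_j$ attack $y_{ij}$.
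- Every $y_{ij}$ attacks $x$.

Give the value $\frac12$ to $c$, $c'$ and the $b_i$, the value $0$ to the $y_{ij}$, and the value $1$ to $x$. This solves (T), so $\tau(x)=1$.

Now let $P$ be a semantic probability. Let $Z$ count the true $b_i$ and put $s=P(Z>0)$. By (E3), $P(b_i)=P(c)=1-s$. Since $P(b_i)\le s$, we have $s\ge\frac12$. The Cauchy–Schwarz inequality gives

$$\mathbb E Z^2\ge\frac{(\mathbb EZ)^2}{s}=\frac{k^2(1-s)^2}{s}.$$

So some pair $i<j$ satisfies

$$P(b_i\wedge b_j)\ge\frac{\mathbb E(Z^2-Z)}{k(k-1)}\ge\frac{\mathbb E(Z^2-Z)}{k^2}\ge\frac{(1-s)^2}s-\frac1{2k}.$$

For this pair,

$$P(x)\le1-P(y_{ij})=P(b_i\vee b_j)\le4-3s-\frac1s+\frac1{2k}\le\theta+\frac1{2k},$$

because $3s+1/s\ge2\sqrt3$. Hence $\mu(x)$ tends to $\theta$ as $k$ grows.

**Summary for the case of certainty.** The exact guarantee provided by $\tau(x)=1$ is $4-2\sqrt3$. By computing $\tau(x)$ we can therefore distinguish $\mu(x)=1$ from $\mu(x)<4-2\sqrt3$ in polynomial time.

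## 3 The case of near-certainty

In Example 2.1, the obstacle to raising $P(d)$ was an inclusion between two sets of attackers, which is easy to notice. We now replace the inclusion by a statistical comparison between two families of sets.

**Construction 3.1.** Let $B$ be a finite set. Let $\mathcal E$ be a finite set of *tests*, where each test $e$ specifies two subsets $A_e,C_e\subseteq B$. The network $N(\mathcal E)$ consists of:

- each $b\in B$ and a partner $b'$, attacking one another;
- for each $e\in\mathcal E$, an argument $c_e$ with $Att(c_e)=C_e$;
- for all $e,f\in\mathcal E$, an argument $d_{ef}$ with $Att(d_{ef})=A_e\cup\{c_f\}$.

Given a distribution on tests and a set $X\subseteq B$, write

$$h_A(X)=\Pr_e[X\cap A_e\ne\varnothing],\qquad h_C(X)=\Pr_e[X\cap C_e\ne\varnothing].$$

**Lemma 3.2.** *Suppose that $h_C(X)\le2h_A(X)$ for every $X\subseteq B$. Then every semantic probability $P$ of $N(\mathcal E)$ satisfies $\mathbb E_{e,f}\,P(d_{ef})\le\frac12$, where $e$ and $f$ are independent random tests.*

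**Proof.** Draw a model $Y$ from $P$. Write $h_A,h_C$ for the values at $Y\cap B$, and put $\phi=\Pr_f[c_f\in Y]$. Averaging (E3) over the $c_f$ and over the $d_{ef}$ gives

$$\mathbb E_Y\,\phi=1-\mathbb E_Y\,h_C,\qquad\mathbb E_{e,f}\,P(d_{ef})=\mathbb E_Y\big[(1-h_A)(1-\phi)\big].$$

For every $Y$ we have

$$(1-h_A)(1-\phi)\le1-\tfrac12(h_C+\phi).$$

Indeed, both sides are affine in $\phi$. At $\phi=0$ the inequality is our hypothesis, and at $\phi=1$ it says that $h_C\le1$. The right side has expectation $\frac12$. ∎

To get exactly $\frac12$, the hypothesis must hold with no additive error, even for very small sets $X$. We obtain such tests from propositional formulas.

A *clause* is a disjunction of three literals over $n$ Boolean variables. A *formula* $F$ is a non-empty list of clauses, and $\mathrm{val}(F)$ is the largest fraction of them which one assignment satisfies.

**Construction 3.3.** Fix $k\ge2$, put $\eta=1/(2k^4)$ and write $[k]=\{1,\dots,k\}$. A number $r$, depending only on $k$, will be chosen in Lemma 3.6.

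A *query* is a tuple $v=(K_1,\dots,K_r)$ of clauses. A *label* of $v$ is a tuple $\ell=(\ell_1,\dots,\ell_r)$, where $\ell_t$ is an assignment to the variables of $K_t$ which satisfies $K_t$.

A *probe* is a tuple $u=(u_1,\dots,u_r)$ whose entries are variables or blanks. It *fits* $v$ if each non-blank $u_t$ occurs in $K_t$. In that case a label $\ell$ has a *projection* $\pi_u(\ell)\in\{0,1\}^r$. Its $t$-th entry is the value of $u_t$ under $\ell_t$, or $0$ if $u_t$ is blank.

Let $B$ be the set of triples $(v,\ell,j)$ with $v$ a query, $\ell$ a label of $v$ and $j\in[k]$. A test is a tuple $e=(u,v_1,\dots,v_k,\sigma)$, where $u$ fits every $v_i$ and $\sigma$ is a map $\{0,1\}^r\to[k]$. Its two sets are

$$
\begin{aligned}
C_e&=\{(v_i,\ell,j)\in B\mid i,j\in[k],\ \sigma(\pi_u(\ell))=i\},\\
A_e&=\{(v_i,\ell,j)\in B\mid i,j\in[k],\ \sigma(\pi_u(\ell))=j\}.
\end{aligned}
$$

For fixed $k$ and $r$, both $|B|$ and the number of tests are polynomial in $n$.

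A formula $F$ defines a random pair $(v,u)$. Independently for each $t$, choose $K_t$ uniformly from $F$. With probability $\eta$ let $u_t$ be a uniformly chosen variable of $K_t$, and otherwise leave it blank.

To draw a *random test of $F$*, draw $u$ from its marginal distribution. Then draw $v_1,\dots,v_k$ independently from the distribution of $v$ given $u$. Finally draw $\sigma$ uniformly and independently. Each of the $kr$ clauses of the test is then uniformly distributed on $F$.

We say that an assignment *passes* a test if it satisfies all $kr$ of its clauses.

**Lemma 3.4.** *Let $\zeta$ be an assignment and $\mathcal E$ any set of tests from Construction 3.3. There is a semantic probability $P_\zeta$ of $N(\mathcal E)$ such that, for all $e,f\in\mathcal E$ which $\zeta$ passes,*

$$P_\zeta\big(\textstyle\bigvee A_e\big)=\frac1k,\qquad P_\zeta(c_f)=0,\qquad P_\zeta(d_{ef})=1-\frac1k .$$

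**Proof.** Each query $v$ whose clauses $\zeta$ satisfies has a label $\zeta_v$, obtained by restricting $\zeta$. Choose $j\in[k]$ uniformly and let the true members of $B$ be these triples $(v,\zeta_v,j)$. Give all other arguments the values dictated by (E1), in the order $b'$, $c_e$, $d_{ef}$. The resulting model satisfies (E1) at every argument, so $P_\zeta$ satisfies (E3).

If $\zeta$ passes $e$, the labels $\zeta_{v_1},\dots,\zeta_{v_k}$ have a common projection $\omega$. The model always meets $C_e$, through the index $i=\sigma(\omega)$. It meets $A_e$ exactly when $j=\sigma(\omega)$. The three values follow. ∎

For the other direction we need two published results.

**Theorem 3.5.**

1. *(Håstad [9].) It is NP-hard to distinguish $\mathrm{val}(F)=1$ from $\mathrm{val}(F)\le\frac9{10}$, for formulas with three distinct variables in each clause.*
2. *(Raz [10].) For every $\beta<1$ there is $\beta'<1$ with the following property. If a two-prover one-round game has value at most $\beta$ and at most eight possible answers to each question, then its $r$-fold parallel repetition has value at most $(\beta')^r$.*

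**Lemma 3.6.** *For each $k\ge2$ one can choose $r$ so that, whenever $\mathrm{val}(F)\le\frac9{10}$, the random test of $F$ satisfies*

$$h_C(X)\le\Big(1+\frac1k\Big)h_A(X)\qquad\text{for every }X\subseteq B .$$

**Proof.** Choose $T\ge1$ with $(1-\frac1k)^T\le\eta$. Choose $m$ so that a binomial variable with parameters $m$ and $\eta/3$ is less than $T$ with probability at most $\eta$.

Consider the game in which one player receives $v$ and names a label $\ell$, while the other receives $u$ and must name $\pi_u(\ell)$. It is the $r$-fold repetition of the game with $r=1$. In that game, the second player's answers form an assignment, which falsifies at least a tenth of $F$. On a falsified clause, the first player's label differs from this assignment in at least one of at most three variables. So the value is at most $1-\eta/30$. By Theorem 3.5(2) we can choose $r$, independently of $F$ and $n$, so that the repeated game has value

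$$\delta\le\eta^2\,64^{-m}. \tag{$\sharp1$}$$

Now fix $X$. Let $L(v)$ be the set of labels $\ell$ such that $(v,\ell,j)\in X$ for some $j$, and put $\rho=\Pr[L(v)\ne\varnothing]$. Call $v$ *large* if $|L(v)|>8^m$. For a random test, put

$$W_i=\pi_u(L(v_i)),\qquad w=|W_1\cup\dots\cup W_k| .$$

**Step 1. Large queries have many projections.** Fix a large $v$. Given $v$, the entries of $u$ are independent, and we reveal $m$ of them one at a time.

As long as fewer than $m$ are revealed, two distinct labels in $L(v)$ agree in all revealed positions, because $|L(v)|>8^m$. Reveal next a position in which these two labels differ. With probability at least $\eta/3$, its entry is a variable on which they disagree. In that event, the number of distinct projections of $L(v)$ onto the revealed positions increases. This number never decreases. By the choice of $m$,

$$\Pr\big[\,|\pi_u(L(v))|<T\ \big|\ v\,\big]\le\eta. \tag{$\sharp2$}$$

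**Step 2. Other queries rarely share a projection.** Let $\gamma$ be the probability that neither $v_1$ nor $v_2$ is large and that $W_1\cap W_2\ne\varnothing$. We claim that

$$\gamma\le2\eta\rho. \tag{$\sharp3$}$$

Let the first player answer $v_1$ with a random member of $L(v_1)$. Let the second draw $v_2$ given $u$, and answer with the projection of a random member of $L(v_2)$. Either player answers arbitrarily if the relevant set is empty. They win with probability at least $\gamma\,64^{-m}$. So $\gamma\le\eta^2$ by $(\sharp1)$, which proves $(\sharp3)$ when $\rho\ge\eta$.

Suppose that $\rho<\eta$, and let $g(v)$ be the indicator of $L(v)\ne\varnothing$. Since $v_1$ and $v_2$ are independent given $u$,

$$\gamma\le\mathbb E\big[\mathbb E[g\mid u]^2\big].$$

Let $J$ be the set of non-blank positions of $u$, and $K_J$ the clauses of $v$ in those positions. Given $(J,K_J)$, the probe $u$ is independent of $v$. Jensen's inequality therefore gives

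$$\gamma\le\mathbb E\big[\mathbb E[g\mid J,K_J]^2\big].$$

As a function of the independent clauses $K_1,\dots,K_r$, the indicator has the orthogonal (Efron–Stein) decomposition $g=\sum_{I\subseteq[r]}g_I$; see [17, Section 8.3]. Here $g_\varnothing=\rho$ and $\sum_I\mathbb Eg_I^2=\rho$, and $\mathbb E[g\mid K_J]=\sum_{I\subseteq J}g_I$ for each fixed $J$. The set $J$ is independent of $v$ and contains $I$ with probability $\eta^{|I|}$. Hence

$$\gamma\le\sum_I\eta^{|I|}\,\mathbb Eg_I^2\le\rho^2+\eta\rho\le2\eta\rho .$$

**Step 3. Comparing the two sets.** Fix $u,v_1,\dots,v_k$ and let only $\sigma$ vary. For each $\omega\in\bigcup_iW_i$, at least one value of $\sigma(\omega)$ makes $X$ meet $A_e$. Thus

$$\Pr_\sigma[X\cap A_e\ne\varnothing]\ge1-\Big(1-\frac1k\Big)^w. \tag{$\sharp4$}$$

Since $w\ge1$ with probability at least $\rho$, this gives $h_A(X)\ge\rho/k$.

Let $D=\Pr_\sigma[X\cap C_e\ne\varnothing]-\Pr_\sigma[X\cap A_e\ne\varnothing]$, so that $D\le1$. At least one of the following cases applies.

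1. The $W_i$ are pairwise disjoint. The set $X$ meets $C_e$ exactly when $\sigma(\omega)=i$ for some $i$ and some $\omega\in W_i$. This now has probability $1-(1-\frac1k)^w$, so $D\le0$.
2. $w\ge T$. Then $D\le\eta$ by $(\sharp4)$. Some $L(v_i)$ is non-empty, so this case has probability at most $k\rho$.
3. $w<T$ and some $v_i$ is large. By $(\sharp2)$, this has probability at most $k\rho\eta$.
4. No $v_i$ is large and two of the $W_i$ intersect. By $(\sharp3)$, this has probability at most $k(k-1)\eta\rho$.

Taking the expectation of $D$, we get

$$h_C(X)-h_A(X)\le k(k+1)\eta\rho\le2k^3\eta\,h_A(X)=\frac{h_A(X)}k .\qquad∎$$

From now on $r$ has the value given by Lemma 3.6.

**Theorem 3.7.** *For every fixed $0<\varepsilon<\frac12$ it is NP-hard, given a network and an argument $x$, to distinguish*

$$\mu(x)=\tfrac12\qquad\text{from}\qquad\mu(x)\ge1-\varepsilon .$$

*This holds even for networks whose only cycles are disjoint pairs of mutually attacking arguments.*

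**Proof.** Fix $k\ge1/\varepsilon$. Let $F$ be as in Theorem 3.5(1), and let $\mathcal E$ consist of the tests whose clauses all come from $F$. Extend $N(\mathcal E)$ by an argument $d'_{ef}$ attacked only by $d_{ef}$, for all $e,f$, and by an argument $x$ attacked by all the $d'_{ef}$. This takes polynomial time, and the only cycles are the pairs $b,b'$.

**Case 1.** Some assignment $\zeta$ satisfies $F$. Then $\zeta$ passes every test in $\mathcal E$. Extend $P_\zeta$ by one independent choice. With probability $\frac1k$, all the $d'_{ef}$ are true and $x$ is false. Otherwise they are all false and $x$ is true. By Lemma 3.4, (E3) holds at the new arguments too. So $\mu(x)\ge1-\frac1k$.

**Case 2.** $\mathrm{val}(F)\le\frac9{10}$. A semantic probability $P$ restricts to one of $N(\mathcal E)$, since the new arguments attack none of the old ones. For all $e,f$ we have $P(x)\le1-P(d'_{ef})=P(d_{ef})$. Lemmas 3.6 and 3.2 give $P(x)\le\frac12$.

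Moreover, no $C_e$ is empty. Indeed, for $i=\sigma(0,\dots,0)$ the query $v_i$ has a label with projection $(0,\dots,0)$, because each clause has three distinct variables. Hence every argument is attacked, and the grounded labelling leaves all of them undecided. By Remark 1.1, $\mu(x)=\frac12$. ∎

**Remark 3.8.** The number $\mu(x)$ is the optimum of a linear programme with non-negative variables and $|S|+1$ equations, with coefficients in $\{0,\pm1\}$. It is therefore attained on at most $|S|+1$ models, with rational probabilities of polynomial length (compare [8]). So deciding whether $\mu(x)>\frac12$ is NP-complete.

A list of models with rational probabilities can be checked against (E3) in polynomial time. Unless P = NP, no polynomial-time algorithm always finds such a list with $P(x)>\frac12$, by however small a margin, even under the promise that $1-\varepsilon$ is attainable.

The same tests limit what any efficient replacement for (T) could achieve in Theorem 2.4.

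**Theorem 3.9.** *For every fixed $s$ with $\frac{\sqrt5-1}2<s<1$, it is NP-hard to distinguish $\mu(x)=1$ from $\mu(x)\le s$.*

**Proof.** Choose $k$ with $s^2+s-1\ge3/k$, and take $F$ and $\mathcal E$ as in the last proof. Keep the arguments $b$, $b'$ and $c_e$ of $N(\mathcal E)$, and add:

- for each test $e$, an argument $a_e$ attacked by the members of $A_e$, and an argument $a'_e$ attacked by $a_e$;
- arguments $g_1,\dots,g_k$, each attacked by all the $a'_e$;
- for $i<j$, an argument $y_{ij}$ attacked by $g_i$ and $g_j$;
- an argument $x$ attacked by all the $c_e$ and all the $y_{ij}$.

**Case 1.** Some $\zeta$ satisfies $F$. Use $P_\zeta$ on the old arguments and determine the $a_e$ by (E1), so that $P(a_e)=1-\frac1k$. Make the $a'_e$ all true with probability $\frac1k$ and all false otherwise. Make exactly one $g_i$ false, chosen uniformly. Make the $y_{ij}$ always false and $x$ always true. All equations (E3) hold, so $\mu(x)=1$.

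**Case 2.** $\mathrm{val}(F)\le\frac9{10}$. Let $P$ be semantic, put $p=P(x)$, and let $X$ be the random set of true members of $B$. Each $P(c_e)$ is at most $1-p$, so $\mathbb E\,h_C(X)\ge p$. By (E3) and Lemma 3.6,

$$P(\neg g_i)\ge\mathbb E_e\,P(a'_e)=\mathbb E\,h_A(X)\ge\frac k{k+1}\,p .$$

Let $Z$ count the false $g_i$. As $1-p\ge P(y_{ij})=P(\neg g_i\wedge\neg g_j)$ for all $i<j$, we get

$$1-p\ge\frac{\mathbb E(Z^2-Z)}{k^2}\ge\Big(\frac{kp}{k+1}\Big)^2-\frac1k\ge p^2-\frac3k .$$

Thus $p^2+p-1\le s^2+s-1$, and so $p\le s$. ∎

**Summary for the case of near-certainty.** Consider the problem of distinguishing $\mu(x)\ge t$ from $\mu(x)\le s$, for fixed $\frac12\le s<t\le1$. It is NP-hard whenever $t<1$. For $t=1$, it takes polynomial time if $s<4-2\sqrt3$ and is NP-hard if $s>\frac{\sqrt5-1}2$.

## 4 Approximating the semantic probabilities by linear inequalities

Theorem 3.7 leaves room for a large system of inequalities, designed separately for each network, which describes the semantic probabilities much better than (T). We now exclude this without any complexity assumption.

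**Definition 4.1.** Consider a system of linear inequalities in variables $p_x$, $x\in S$, and any number of auxiliary real variables. It is *valid* for $\langle S,R\rangle$ if, for every semantic probability $P$, the values $p_x=P(x)$ extend to a solution. A *weighting* is a vector of non-negative numbers $w_x$, $x\in S$, with sum $1$.

The system (T) is valid. By Remark 1.1, its solutions satisfy $p_x\le2P_\lambda(x)$ for the grounded labelling $\lambda$. So it overestimates the largest value of a weighted average $\sum_xw_xP(x)$ by a factor of at most $2$.

We use the Max-3SAT lower bound of Kothari, Meka and Raghavendra [15], in the following form.

**Theorem 4.2 ([15]).** *For every $\kappa>0$ there is $c_0>0$ such that the following holds for all large $n$. Take a system of at most $2^{n^{c_0}}$ linear inequalities in variables $y_K\in[0,1]$, one for each clause $K$ over $n$ Boolean variables, and in auxiliary variables. Suppose that for each assignment the indicator vector of the clauses it satisfies extends to a solution. Then there are a formula $F$ with $\mathrm{val}(F)\le\frac9{10}$ and a solution in which the average of $y_K$ over $F$ is at least $1-\kappa$.*

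**Theorem 4.3.** *For every $0<\varepsilon<\frac12$ there are $c>0$ and arbitrarily large networks $\langle S,R\rangle$ with the following property. For every valid system of at most $2^{|S|^c}$ inequalities there are a solution $p$ and a weighting $w$ such that*

$$\sum_xw_xp_x\ge1-\varepsilon,\qquad\text{whereas}\qquad\sum_xw_xP(x)\le\tfrac12\ \text{ for every semantic probability }P .$$

**Proof.** Fix $k\ge2/\varepsilon$, put $\kappa=\varepsilon/(4kr)$ and take $c_0$ from Theorem 4.2. Let $\langle S,R\rangle=N(\mathcal E)$, where $\mathcal E$ now contains *all* tests over $n$ variables. This network does not depend on a formula. For large $n$ we have $n\le|S|\le n^M$, where $M$ depends only on $k$. Put $c=c_0/(2M)$.

To a given valid system add variables $y_K\in[0,1]$ and, for all $e,f\in\mathcal E$, the inequality

$$p_{d_{ef}}\ge1-\frac1k-\sum_K(1-y_K). \tag{$\sharp5$}$$

The sum runs over the $2kr$ clause occurrences in $e$ and $f$. For large $n$, the enlarged system has at most $2^{n^{c_0}}$ inequalities.

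Given an assignment $\zeta$, let $y$ indicate the clauses it satisfies and put $p_x=P_\zeta(x)$. Validity supplies values for the auxiliary variables. If $\zeta$ passes both $e$ and $f$, then $(\sharp5)$ holds by Lemma 3.4. Otherwise its right side is negative.

Theorem 4.2 therefore applies, and gives a formula $F$ and a solution $(p,y)$. Let $w$ be the distribution of the argument $d_{ef}$ for two independent random tests of $F$. Each clause in $(\sharp5)$ is uniformly distributed on $F$, so

$$\sum_xw_xp_x\ge1-\frac1k-2kr\kappa\ge1-\varepsilon .$$

By Lemmas 3.6 and 3.2, every semantic probability has $\sum_xw_xP(x)\le\frac12$. ∎

Thus the factor $2$ achieved by (T) cannot be replaced by a smaller constant using polynomially, or even quasi-polynomially, many inequalities.

## 5 Comparison with the literature

The closest work is [1]. It proves the two bounds of Section 1 and separates (E3) from (T) in its Examples 3.5 and 3.11. The latter example, which is due to Thimm, uses two arguments with the same attackers, and our Example 2.1 is a variation of it. That paper does not consider the size of the separation or the computation of $\mu$.

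Hunter and Thimm [5] study many conditions on the probabilities of single arguments, including (T). Potyka [6] shows that linear conditions of this kind can be handled in polynomial time. He also shows that satisfiability becomes NP-complete when the conditions may mention two-place disjunctions or conjunctions. As in probabilistic satisfiability [8], those constraints are freely chosen. Under (E3) each argument has one prescribed equation, and the system always has the explicit solution $P_\lambda$. Käfer et al. [7] develop other semantics which constrain the joint distribution. We know of no earlier inapproximability result for (E3), and of no earlier sharp comparison of its values with those allowed by (T).

Construction 3.3 draws on known ideas.

- The random map $\sigma$ descends from Feige's partition systems [13].
- Pairs of families which no disjunction can tell apart come from the hardness of learning monomials, proved by Feldman [11] and extended by Feldman, Guruswami, Raghavendra and Wu [12].
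- Blank questions were used by Feige and Kilian [14], and Step 1 is in the spirit of a projection lemma of Håstad [9].
- The transfer of a reduction to linear programmes in Section 4 is in the manner of Braun, Pokutta and Roy [16].

In our notation, the learning results give an additive estimate $h_C\le h_A+\varepsilon$ in the negative case, and success on most examples in the positive case. Theorem 3.7 needs more on both sides. Lemma 3.6 gives a multiplicative estimate for sets of every size, which the attacks of $c_f$ on $d_{ef}$ turn into the exact value $\frac12$. The index $j$ makes Lemma 3.4 hold for every test, which allows a single argument $x$ to take the place of an average.

## 6 Conclusions

The probability $P_\lambda$ of Gabbay and Rodrigues settles all undecided arguments by one toss of a coin, and Thimm's inequalities ignore the dependence between arguments. In the worst case, both are nevertheless as good as efficient methods can be. Unless P = NP, no polynomial-time construction always exceeds $\frac12$ when $1-\varepsilon$ is attainable, and no polynomial-time upper bound always excludes $1-\varepsilon$ when the true value is $\frac12$. For systems of linear inequalities and weighted averages, the obstruction is unconditional.

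Certainty is the exception. There Thimm's inequalities guarantee $4-2\sqrt3$ and no more. We have not determined the best guarantee which another polynomial-time test for certainty could give. Unless P = NP, it lies between $4-2\sqrt3\approx0.536$ and $\frac{\sqrt5-1}2\approx0.618$.
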